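# The Limits of Deleting Outliers in Capacitated k-Median

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2026) reduce size-constrained $k$-median with $\ell$ outliers to its outlier-free counterpart at a loss of $1+\varepsilon$. For fixed $\ell$ and $\varepsilon$, they solve $O(k^\ell)$ instances, each obtained by deleting $\ell$ points. We show that the exponent $\ell$ is optimal for reductions of this kind. Fix $\ell\ge1$ and $\gamma\in(0,1]$. Unless Clique has a randomized fixed-parameter algorithm, no such reduction runs in time $f(\varepsilon)n^{O(1)}$ and makes only $f(\varepsilon)k^{\ell-\gamma}$ calls. This holds for adaptive reductions with an exact solver, on explicit instances whose only constraint is a uniform capacity. We also show that more general calls avoid this barrier. Given a constant-factor algorithm for non-uniform capacities, $f(\ell,\varepsilon)n^5$ calls suffice for capacitated $k$-median with outliers. Given one for center-specific exact cluster sizes, polynomially many calls suffice, even under two-sided size bounds.

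## Introduction

A convenient way to cluster noisy data is to reuse an algorithm designed for clean data. One proposes sets of outliers, deletes each in turn, clusters what remains, and keeps the best result. The number of calls to the outlier-free algorithm is the *overhead* of the reduction. This approach is especially useful when cluster sizes are constrained, since the outliers then need not be the points farthest from the centers. We study it for the following problem.

**Definition 1 (Cap-k-MedOut)** *An instance consists of disjoint sets $P$ of clients and $F$ of candidate centers, a metric $d$ on $X=P\cup F$ in which distinct points may be co-located, capacities $u:F\to\mathbb Z_{\ge0}$, and integers $k$ and $\ell\le|P|$. A solution selects at most $\ell$ outliers $O\subseteq P$ and at most $k$ centers $C\subseteq F$. It assigns $P\setminus O$ to $C$ so that each $c\in C$ receives at most $u(c)$ clients. Its cost is the total assignment distance.*

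We write $n=|X|$, assume that the input is feasible, and denote its minimum cost by $\mathrm{opt}$. The outlier-free case $\ell=0$ is Cap-k-Med. In the more general problem SC-k-MedOut, the size of the cluster of $c$ must lie in a given interval $[\mu_1(c),\mu_2(c)]$.

The smallest published overhead for these problems is $(k\ell^{-1}+\varepsilon^{-1})^{O(\ell)}$, due to Zhang et al. (2026, Theorem 2). They find $O(k+\ell\varepsilon^{-1})$ anchor points and try every way of distributing $\ell$ outliers among them. For fixed $\ell$ and $\varepsilon$, this makes $O(k^\ell)$ calls. We ask whether the exponent of $k$ has to grow with $\ell$.

### Our Results

Our lower bound concerns the following class of reductions, which contains those of Jaiswal and Kumar (2023) and Zhang et al. (2026).

**Definition 2 (Deletion reduction)** *A deletion reduction is a randomized algorithm that receives an instance and $\varepsilon\in(0,1)$. In each call it adaptively selects $O\subseteq P$ with $|O|\le\ell$. It receives an optimal outlier-free solution for $P\setminus O$ with the same $F$, $u$ and $k$, or learns that none exists. However the solver breaks ties, the reduction must output a solution of cost at most $(1+\varepsilon)\mathrm{opt}$ with probability at least $1/5$.*

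The reduction sees the whole instance, and its output need not be one of the solver's answers.

**Theorem 1** *Fix $\ell\ge1$ and $\gamma\in(0,1]$. Suppose that a deletion reduction for instances with $\ell$ outliers and a uniform capacity runs in time $f(\varepsilon)n^c$ and makes at most $f(\varepsilon)n^{\ell-\gamma}$ calls, where $f$ is computable and $c$ is independent of $\varepsilon$. Then Clique, parameterized by the clique size, has a randomized fixed-parameter tractable (FPT) algorithm.*

Since $k\le n$, this also covers $f(\varepsilon)k^{\ell-\gamma}$ calls. The exponent attained by Zhang et al. is therefore conditionally optimal for every $\ell$. Our second result shows that the restriction to deletions is what causes this.

**Theorem 2** *Given an $\alpha$-approximation algorithm for Cap-k-Med with non-uniform capacities and $\varepsilon\in(0,1)$, a deterministic reduction computes an $\alpha(1+\varepsilon)$-approximation for Cap-k-MedOut with $t^{O(\ell t^2)}n^5$ calls, where $t=\alpha\ell\,2^{O(1/\varepsilon)}$. Each call has $(nt)^{O(1)}$ points, all co-located with input points, and takes polynomial additional time.*

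For constant $\alpha$ and $\varepsilon$, this overhead is FPT in $\ell$ alone. A solver that also enforces lower bounds allows a further improvement.

**Theorem 3** *Let $\alpha\ge1$ be a constant. Suppose we are given an $\alpha$-approximation algorithm for outlier-free instances in general metrics, with center-specific exact sizes $\mu_1=\mu_2$ and any number of centers. Then a deterministic reduction running in time $(n/\varepsilon)^{O(1)}$ computes an $\alpha(1+\varepsilon)$-approximation for SC-k-MedOut.*

| Overhead | Calls | Ref. |
|---|---|---|
| $(k\ell\varepsilon^{-1})^{O(\ell)}n^{O(1)}$ | Deletions from a coreset | Dabas, Gupta, and Inamdar (2025) |
| $((k+\ell)\varepsilon^{-1})^{O(\ell)}$ | Deletions | Jaiswal and Kumar (2023) |
| $(k\ell^{-1}+\varepsilon^{-1})^{O(\ell)}$ | Deletions | Zhang et al. (2026) |
| $f(\varepsilon)k^{\ell-\gamma}$ is conditionally impossible | Deletions | Theorem 1 |
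| $f(\ell,\varepsilon,\alpha)\,n^5$ | Modified clients, centers and budget | Theorem 2 |

Table 1: Overheads of reductions from Cap-k-MedOut to Cap-k-Med.

### Comparison with Earlier Work

Agrawal et al. (2023) gave an approximation-preserving reduction for general metrics without size constraints. The earlier reductions in Table 1 handle capacities. All of them start from an unconstrained solution with about $k+\ell$ centers, and any of its clusters may contain any outlier. This is the source of the factor $k^\ell$. Known lower bounds concern the approximation ratio (Cohen-Addad et al. 2019) or distance queries (Grunau and Rozhoň 2022). We know of no published lower bound on the number of calls. Dabas (2026) handles capacities and outliers in polynomial time for facility location, which has no limit on the number of centers, by a method that is not black-box.

The difficulty in Theorem 1 is that nothing can be concealed from the reduction, which knows all distances and constraints. We build many *cells*, in each of which one outlier makes it possible to close one more center. Doing so is worthwhile only if the cell encodes a satisfiable constraint system. The cells use set systems in the style of Lund and Yannakakis (1994) and the distances 1 and 3 of Guha and Khuller (1999). We turn a short list of calls into an algorithm using isolation (Valiant and Vazirani 1986) and a pruning argument related to that of Sivakumar (1999).

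Theorem 2 keeps the anchor points of Zhang et al., but uses the solver to find them. Its first case distinction follows the use of stability by Awasthi, Blum, and Sheffet (2010). Its search for many disjoint replacements follows the idea of representative families (Monien 1985). Lemma 7 is a standard alternating-path argument, of a kind also used by Dabas (2026).

## Preliminaries

Let $[i]=\{1,\dots,i\}$. Running times suppress polynomial factors in the bit length of the distances. For a vector $m$ on $X$ and $V\subseteq X$, the vector $m_V$ agrees with $m$ on $V$ and is zero elsewhere. Indicator vectors are written $1_V$ and $1_a$.

A *flow* assigns amounts $\phi(x,x')\ge0$ to ordered pairs and costs $\sum\phi(x,x')d(x,x')$. Its *divergence* is the vector of net outflows.

**Lemma 1 (see Ahuja, Magnanti, and Orlin 1993)** *A feasible minimum-cost flow problem with non-negative costs, integer supplies and no arc capacities has an integral optimal solution whose support is a forest. It can be found in polynomial time.*

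For an integer vector $m$, let $\mathrm{tr}(m)$ be the minimum cost of a flow with divergence at least $m$, or $\infty$ if there is none. The function $\mathrm{tr}$ is monotone and subadditive. By path decomposition and the triangle inequality, a finite minimum is attained by a *direct* flow, meaning an integral flow from positive entries to negative entries. In particular, assigning a client multiset $m'$ to centers $C$ has minimum cost $\mathrm{tr}(m'-u_C)$.

If $z\ge0$ is integral with total at most $\ell$, then $C$ admits an assignment with at most $\ell$ outliers and cost at most $\mathrm{tr}(1_P-u_C-z)$: discard the clients absorbed by $z$. The best assignment with outliers for a given $C$ is computable by minimum-cost flow.

A set is *$\rho$-separated* if its pairwise distances exceed $\rho$.

**Lemma 2** *If a graph on points of $X$ has $J$ components and total edge length $c$, then every $\rho$-separated set of its vertices has size at most $J+2c/\rho$.*

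**Proof** Suppose a component contains $j\ge2$ points of the set. Doubling a spanning tree gives a closed walk through them, of length at least $j\rho$. The component therefore has length at least $j\rho/2$. Now sum over the components. □

The solver can also handle vectors with negative entries. We assume $u(c)\le n$.

**Lemma 3** *Given an integer vector $m$, a set $W\subseteq F$ and an integer $\kappa\ge0$, one call to an $\alpha$-approximation algorithm for Cap-k-Med finds $C\subseteq W$ with $|C|\le\kappa$ that minimizes $\mathrm{tr}(m-u_C)$ within a factor $\alpha$.*

**Proof** Let $B=1+\|u\|_1+\|m\|_1$. Place $m(x)$ clients at each $x$ with $m(x)>0$. At each of the $q$ points with $m(x)<0$, place $B$ clients and a new center of capacity $B-m(x)$. Allow $\kappa+q$ centers among $W$ and the new ones.

If a new center is closed, the total capacity is below $qB$, which is infeasible. Once all are open, the remaining centers $C$ have optimal assignment cost $\mathrm{tr}(m-u_C)$. □

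We denote this procedure by $\mathrm{Solve}(m,W,\kappa)$. It returns $\emptyset$ if the call is infeasible.

Both of our algorithms take a number $\Lambda>0$ and have an error proportional to $\Lambda$ whenever $\Lambda\ge\mathrm{opt}$. We try all positive values $2^id(p,c)$ with $p\in P$, $c\in F$ and $0\le i\le\lceil\log_2n\rceil$. If $\mathrm{opt}>0$, one of them lies in $[\mathrm{opt},2\,\mathrm{opt}]$. To cover $\mathrm{opt}=0$, we also try a value for which the error is below the smallest positive distance.

## The Lower Bound for Deletion Reductions

In this section we prove Theorem 1. Let $p$ be a prime and $s\ge3$. A *system* is a list of $s+1$ constraints on variables over $\mathbb F_p$. Each constraint involves at most three variables and lists its allowed tuples. Let $L$ be the smallest power of two with $L\ge p^3$, and let $v=sL$.

**Lemma 4** *From a system one can construct, in polynomial time, a universe of size $(s+1)v$ and an indexed family of at most $(s+1)p^3$ subsets of size $v$ with the following properties. If the system is satisfiable, some $s+1$ members partition the universe. Otherwise, any $s+1$ members leave at least $L/2$ elements uncovered.*

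**Proof** For each pair $i<i'$ of constraints, create a block $\mathbb F_2^{\log_2L}\times\mathbb F_2$. Fix an injective encoding of the values of their shared variables by vectors $\sigma\in\mathbb F_2^{\log_2L}$.

Create one set for each allowed tuple of each constraint. In the block of $i<i'$, a tuple of $i$ takes all pairs $(\xi,\langle\xi,\sigma\rangle)$, and a tuple of $i'$ takes all pairs $(\xi,1+\langle\xi,\sigma\rangle)$. Here $\sigma$ encodes that tuple's shared values. Each set takes $L$ elements from each of $s$ blocks.

Two such pieces of a block are complementary if they have the same $\sigma$ and different constant terms. Otherwise they share at least $L/2$ elements. Hence a satisfying assignment gives a partition. Conversely, if $s+1$ members pairwise share fewer than $L/2$ elements, they come from distinct constraints and agree on all shared variables. They then define a satisfying assignment. □

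Given a collection of systems, we construct a Cap-k-MedOut instance. Set

$$\lambda=8\ell^2(s+2)(\ell s+1),\qquad U=(s+1)v\lambda,\qquad E=\frac{U}{2(s+1)},$$

$$D=\ell(s+1)+\frac1{4(s+1)},\qquad \nu=\frac U{\ell s+1},\qquad \Gamma=UD=\ell(s+1)U+\frac E2.$$

The choice of $\lambda$ makes $\nu$ an integer and gives

$$\min\{\nu,E\}>8\ell D.\tag{1}$$

The instance consists of *sites*. Each site holds one candidate center of capacity $U$ and some co-located clients. The sites form the following gadgets.

- **One cell per system.** A cell has a hub with no clients, a site with $U$ clients for each set of Lemma 4, and a site with $U-s\lambda$ clients for each element. One element site receives one extra client. A set site is at distance 1 from the hub and from its elements, and at distance 3 from the other elements. All other pairs of sites in the cell are at distance 2.
- **One star.** The star has a hub with no clients and $\ell s+1$ leaves with $\nu$ clients each. Leaves are at distance $D$ from the hub and $2D$ from each other.

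Sites in different gadgets are at distance $2\Gamma$. These distances satisfy the triangle inequality. We let $k$ be the number of nonempty sites minus $\ell s$.

For a set $O$ of at most $\ell$ clients, the *default solution* for $P\setminus O$ opens the star's hub and all nonempty sites of the cells. It serves the leaves at the hub and all other clients at their own sites. It opens $k$ centers, and its cost lies in $[\Gamma-\ell D,\Gamma]$. We call $O$ a *hit* if it meets $\ell$ distinct cells whose systems are satisfiable.

**Lemma 5** *(a) If at least $\ell$ systems are satisfiable, then $\mathrm{opt}\le\ell(s+1)U$. (b) If $O$ is not a hit, then the default solution is optimal for $P\setminus O$.*

**Proof** For (a), start by opening all nonempty sites. In each of $\ell$ satisfiable cells, discard the extra client, open the hub, and close $s+1$ set sites that form a partition. Each closed site sends $v\lambda$ clients to the hub and $s\lambda$ clients to each of its elements. This respects the capacities, saves $s$ centers per cell, and costs $(s+1)U$ per cell.

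For (b), take an optimal solution for $P\setminus O$. It costs at most $\Gamma$, so every client is served within its gadget. We may assume that clients at open sites are served at their own sites. Indeed, such a client can be moved home or exchanged with a foreign client served there, at no extra cost.

The *saving* of a gadget is its number of nonempty sites minus its number of open sites. The savings sum to at least $\ell s$. Let $\theta=U(1+1/s)$. Since $s\ge3$, we have $\theta+E\le U+4E$.

**Claim 1** *Consider a cell with saving $j\ge1$ that contains $o$ clients of $O$. Then $j\le s$, and the cell costs at least $j\theta-3o$. It costs at least $j\theta+E-3o$ unless it is satisfiable and $o\ge1$.*

To prove the claim, note that before deletion the nonempty sites of the cell have total spare capacity $sU-1$. Thus $jU\le sU-1+o$. This gives $j\le s$, with equality only if $o\ge1$.

Consider the clients originally at closed sites. Call those in $O$ *exceptional*. In addition, for each open site that lost $o'$ clients to $O$, call $o'$ of the foreign clients served there exceptional, or all of them if there are fewer. At most $o$ clients are exceptional. Charge 3 to each of them, and charge each remaining client its assignment distance. The total charge exceeds the cell's cost by at most $3o$.

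Among the non-exceptional clients, none is served at a set site, and at most $s\lambda$ are served at any element site. A closed element site is therefore charged at least $2(U-s\lambda)\ge3U/2\ge U+4E$. A closed set site is charged at least $U$. There are two cases.

1. *The hub is closed.* At most $vs\lambda$ clients of a closed set site are charged 1, and the rest are charged 3. The site is charged at least $U+2v\lambda=U+4E$. So each of the $j$ closed nonempty sites is charged at least $\theta+E$.
2. *The hub is open.* Then $j+1$ nonempty sites are closed, and the charge is at least $(j+1)U=j\theta+(s-j)U/s$. For $j<s$ this is at least $j\theta+E$. It remains to treat $j=s$ in an unsatisfiable cell. A closed element site adds at least $4E$. If only set sites are closed, Lemma 4 shows that at most $U+((s+1)v-L/2)s\lambda=(s+1)U-E$ clients are charged 1. The others add at least $2E$.

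This proves the claim.

Now let $w=\nu D$. Then $\Gamma=(\ell s+1)w=\ell s\theta+E/2$, and

$$\theta-w=\frac{\theta-E/2}{\ell s+1}\ge\nu.$$

Let $j\le\ell s$ be the saving of the star. If $j\ge1$, either $j+1$ leaves are closed or the hub and $j$ leaves are closed. In both cases the star costs at least $(j+1)w$, less $2D$ for each deleted client. If $1\le j<\ell s$, Claim 1 and (1) bound the total cost from below by

$$(j+1)w+(\ell s-j)\theta-2\ell D\ \ge\ \Gamma+\nu-2\ell D\ >\ \Gamma.$$

If $j\le0$, at least $\ell$ cells have positive saving. Since $O$ is not a hit, the stronger bound of Claim 1 applies to one of them. The total cost is then at least $\ell s\theta+E-2\ell D>\Gamma$.

Hence $j=\ell s$, and the star has one open site. If that site is a leaf, the cost is at least $2\ell sw-2\ell D>\Gamma$. So it is the hub, and the solution costs at least as much as the default solution. □

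Lemma 5 lets us run a deletion reduction without a solver. Let $\varepsilon_0=1/(8\ell(s+1)^2)$.

**Lemma 6** *Suppose a deletion reduction makes at most $\tau$ calls on this instance with accuracy $\varepsilon_0$. Without a solver, and with polynomial slowdown, one can list at most $\tau+1$ sets of clients. If at least $\ell$ systems are satisfiable, the list contains a hit with probability at least $1/5$.*

**Proof** Run the reduction and answer every call with the default solution. Stop it if it exceeds its time or call bound. List the queried sets and the outliers of its output.

Compare this with a run that uses the same random bits and an exact solver that returns the default solution on non-hits. Such a solver exists by Lemma 5(b). The two runs coincide until a hit is queried. If none is queried and the exact run succeeds, their common output costs at most

$$(1+\varepsilon_0)\ell(s+1)U=\Gamma-E/4<\Gamma-\ell D.$$

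By Lemma 5(b), the outliers of this output form a hit. □

**Proof (of Theorem 1)** We look for a clique of size $h\ge2$ in a graph $G$. Set

$$r=\lceil(6\ell+2)/\gamma\rceil,\qquad s=h^2+h(h+1+r).$$

Choose a prime $p$ between $\max\{|V(G)|,p_0(h)\}$ and twice that value, where $p_0$ is a sufficiently large computable function. Identify the vertices with elements of $\mathbb F_p$.

The set $S\subseteq\mathbb F_p^h$ of ordered cliques is defined by $\binom h2$ binary constraints. An affine equation in the $h$ variables can be expressed by $h$ constraints of arity at most three, using new variables for partial sums. Thus the clique constraints and up to $h+1+r$ equations form a system, after duplicating constraints to reach $s+1$. We verify any clique before reporting it, so assume $S\ne\emptyset$.

*Isolation.* Try each $i_0\in[h+1]$, and add $i_0$ uniformly random affine equations. For one choice, $\eta=|S|p^{-i_0}$ lies in $(1/(2p),1/2]$. The members of $S$ survive pairwise independently, so exactly one survives with probability at least $\eta-\eta^2\ge1/(4p)$. Assume this happens, and call the survivor $x^*$.

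*Listing hash values.* Let $g=(g_1,\dots,g_\ell)$ be any affine map from $\mathbb F_p^h$ to $(\mathbb F_p^r)^\ell$, a set of size $q=p^{r\ell}$. For each $(i,a)\in[\ell]\times\mathbb F_p^r$, form a system by adding the equations $g_i(x)=a$. Exactly $\ell$ of these systems are satisfiable, namely those indexed by $(i,g_i(x^*))$. A hit in the corresponding instance therefore determines $g(x^*)$.

The instance has $n\le f_1(h)p^{r+6}$ points for a computable $f_1$. Since $(r+6)(\ell-\gamma)\le r\ell-2$, we have $\tau+1\le f_2(h)q/p^2$ for a computable $f_2$. Apply Lemma 6 independently $p$ times. For $p\ge4f_2(h)$, we obtain at most $q/4$ values, and they include $g(x^*)$ with probability at least $1-(4/5)^p$.

*Pruning.* For $j=1,\dots,h$, we compute a set $Y\subseteq\mathbb F_p^j$ of size at most $2q$ that contains the first $j$ coordinates of $x^*$. Start by extending the previous set by one coordinate in all ways.

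While $|Y|>2q$, draw a uniformly random affine map $g$ of the first $j$ coordinates. The expected number of pairs $(x,x')\in Y^2$ with $g(x)=g(x')$ is at most $|Y|+|Y|^2/q\le1.5|Y|^2/q$. Redraw until this number is at most $2|Y|^2/q$, which takes at most four draws in expectation. List hash values as above, and keep the members of $Y$ whose value is listed. By the Cauchy–Schwarz inequality, the number kept is at most

$$\sqrt{(q/4)\cdot2|Y|^2/q}=|Y|/\sqrt2.$$

There are $O(h\log p)$ pruning steps in total. For large $p_0(h)$, they all retain the prefix of $x^*$ with probability at least $1/2$. Finally, test each member of the last set $Y$.

This finds a clique with probability at least $1/(8p)$, in expected time $f_3(h)p^{O(1)}$ with an exponent depending only on $\ell$, $\gamma$ and $c$. Repeating it $O(p)$ times and cutting off long runs gives a randomized FPT algorithm with one-sided error. □

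## The Patch-Based Algorithm for the Cap-k-MedOut Problem

In this section we prove Theorem 2, assuming $\ell\ge1$. We first compute a *baseline* solution with up to $\ell$ extra centers. The difference between the baseline and an optimal solution splits into pieces, each of which has all its outliers at one location. We can search for one piece by enumerating one location, and we collect enough disjoint versions of each piece to combine them afterwards.

Fix an optimal solution with centers $C^*$, load vector $y^*$ and outliers $O^*$. We may assume $|O^*|=\ell$.

**Lemma 7** *With one call, one can compute a solution with $\ell$ outliers, at most $k+\ell$ centers, and cost at most $\alpha\cdot\mathrm{opt}$.*

**Proof** Split each $c\in F$ into $u(c)$ slots. Compute a cheapest matching $M$ of $|P|-\ell$ clients to slots, and let $O^0$ be its unmatched clients. Let $M^*$ represent the optimal solution. Let $J$ be the union of the paths in $M\triangle M^*$ that have a client as an endpoint.

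The matching $M^*\triangle J$ serves exactly $P\setminus O^0$, and $M\triangle J$ serves exactly $P\setminus O^*$. Their total cost equals that of $M$ and $M^*$. Since $M$ is cheapest, $M^*\triangle J$ costs at most $\mathrm{opt}$.

Each slot used by $M^*\triangle J$ but not by $M^*$ ends a path that starts in $O^*\setminus O^0$. There are at most $\ell$ such slots. It therefore suffices to call the solver on $P\setminus O^0$ with $k+\ell$ centers. □

Let $O^0$, $C^0$ and $y$ be the outliers, centers and load vector of this baseline. For $V\subseteq X$, let $P_V$ be the clients that it assigns to centers in $V$, and let $\omega(V)$ be their cost. Assume $\Lambda\ge\mathrm{opt}$ and set

$$\delta=\frac1{\lceil20/\varepsilon\rceil},\quad H=\frac{4\ell\,3^{1/\delta}}{\delta},\quad \rho=\frac\Lambda H,\quad t=\lceil14\alpha H\rceil,\quad Q=(\ell+2)t.$$

A *net* of a set is a maximal $\rho$-separated subset. A center $c\in C^0$ is *heavy* if $\omega(\{x:d(x,c)\le\rho\})>\delta\Lambda/t$, and *light* otherwise.

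The initial anchor set $A_0$ consists of $O^0$, the clients whose baseline distance exceeds $\rho$, and a maximal $2\rho$-separated set of heavy centers. Thus $|A_0|\le\ell+\alpha H+\alpha t/\delta\le t^2$. Every heavy center and each of its clients is within $3\rho$ of $A_0$.

A *patch* is a tuple $(V,D,b,j,a)$ with $D\subseteq V\subseteq F$, an integer vector $b$, an integer $j\in[\ell]$ and a point $a\in X$. It replaces the baseline centers in its *support* $V$ by $D$, discards $j$ clients at $a$, and exchanges clients with the rest of the instance according to $b$. Its *cost* and *gain* are, respectively,

$$\mathrm{tr}(y_V+b-j1_a-u_D)\qquad\text{and}\qquad|C^0\cap V|-|D|.$$

**Algorithm 1: Search$(b,j,\beta)$**

Set $W\leftarrow F$ and repeat the following steps $Q$ times.

1. Compute $C=\mathrm{Solve}(y_W+b-j1_a,W,\kappa)$ for all $a\in X$ and $0\le\kappa\le2k+\ell$.
2. Among the pairs $(a,C)$ with $\mathrm{tr}(y_W+b-j1_a-u_C)\le\alpha\beta$, select one minimizing $|C|$. Stop if there is none.
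3. Take an optimal direct flow for this vector, and its support graph on $W\cup\mathrm{supp}(b)\cup\{a\}$. Keep the components that meet $\mathrm{supp}(b)\cup\{a\}$ or contain fewer points of $C$ than of $C^0$. Let $V$ be the points of $W$ in the kept components.
4. Compute a net $S$ of $V$. Stop if $|S|>t$.
5. Output the patch $(V,C\cap V,b,j,a)$ and the net $S$. Remove from $W$ all points within $3\rho$ of $S$.

**Algorithm 2: The algorithm for Cap-k-MedOut**

1. Set $\mathcal H\leftarrow\{\mathrm{Solve}(y,F,k)\}$ and $\mathcal A_0\leftarrow\{A_0\}$.
2. For $h=0,\dots,t$ and each $A\in\mathcal A_h$, run Search$(b,j,\beta)$ for every integer vector $b$ supported on $A$ with $\|b\|_1\le H$, every $j\in[\ell]$, and every multiple $\beta$ of $\delta\Lambda/\ell$ in $[0,6\Lambda]$. For each point $s$ of an output net, add $A\cup\{s\}$ to $\mathcal A_{h+1}$.
3. Consider each sequence of at most $\ell$ output patches with pairwise disjoint supports. Let $V$ and $D$ be the unions of their supports and center sets, and let $b$ be the sum of their vectors. If $|D|\le k$, add $D\cup\mathrm{Solve}(1_{P\setminus P_V}-b,F\setminus V,k-|D|)$ to $\mathcal H$.
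4. Return the cheapest solution with at most $\ell$ outliers whose center set lies in $\mathcal H$.

If some set $C$ of at most $k$ centers has $\mathrm{tr}(y-u_C)\le\delta\Lambda$, step 1 already gives cost at most $\alpha\cdot\mathrm{opt}+\alpha\delta\Lambda$. In the rest of the cost analysis, including Lemmas 8–10, we assume that there is no such set.

Call a pair $D\subseteq V\subseteq F$ a *trade* if $|D|<|C^0\cap V|$, and let its cost be $\mathrm{tr}(y_V-u_D)$. Applying $\ell$ trades with disjoint supports to $C^0$ leaves at most $k$ centers, so their total cost exceeds $\delta\Lambda$. Consequently, disjoint trades of total cost at most $c$ number at most

$$\ell\left(1+\frac{c}{\delta\Lambda}\right).\tag{2}$$

**Lemma 8** *In every search run by Algorithm 2, step 4 never stops the search. Each output patch has cost at most $\alpha\beta$ and gain at least $|C^0\cap W|-|C|$, for the $W$ and $C$ of its iteration. Supports from different iterations are more than $2\rho$ apart.*

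**Proof** Restricting the flow to the kept components gives the cost bound. Each discarded component has at least as many points of $C$ as of $C^0$, which gives the gain bound.

At most $H+1$ kept components meet $\mathrm{supp}(b)\cup\{a\}$. The others are disjoint trades of total cost at most $6\alpha\Lambda$. By (2), at most $H+1+\ell(1+6\alpha/\delta)\le2\alpha H$ components are kept. The flow is integral, so their total length is at most $6\alpha\Lambda$. Lemma 2 gives $|S|\le14\alpha H\le t$.

Finally, $V$ lies within $\rho$ of $S$, while later supports are more than $3\rho$ from $S$. □

We next decompose the optimal solution. Form a graph on $X$ from the assignment edges of the baseline and of the optimal solution. Its total length is at most $2\alpha\Lambda$. A component is *active* if it meets $O^0\cup O^*$, has fewer points of $C^*$ than of $C^0$, or has length above $\rho$. Otherwise it is *quiet*.

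A component of the second kind that contains no outlier defines a trade whose cost is at most its length. By (2), the number of active components is at most $2\ell+\ell(1+2\alpha/\delta)+2\alpha H\le3\alpha H$. Let $Y$ be their union. Lemma 2 gives

$$\text{every $\rho$-separated subset of $Y$ has at most $7\alpha H\le t$ points.}\tag{3}$$

Let $V^\circ$ be the set of light centers in $Y$. Covering it with the balls of radius $\rho$ around a net gives $\omega(V^\circ)\le\delta\Lambda$. Move the clients of $P_{V^\circ}$ to their baseline centers. The clients of $Y$ then form a vector $m$ on $X'=Y\setminus P_{V^\circ}$, and

$$\mathrm{tr}(1_{P\cap Y}-m)\le\delta\Lambda.\tag{4}$$

Consider flows on $X'$ with divergence $m-y^*_Y-z$, where $z\ge0$ is free to vary and necessarily has total $\ell$. Let $\mathrm{opt}_Y$ be the cost of the optimal solution within $Y$. That solution gives such a flow of cost at most $\mathrm{opt}_Y+\delta\Lambda\le2\Lambda$.

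Model $z$ by zero-cost arcs into a new root, and take a cheapest flow as in Lemma 1. Let $\phi$ be its restriction to $X'$. The support is a forest even with the root included. Hence each component of the support of $\phi$ contains at most one point with $z>0$.

Let $K_1,\dots,K_r$ be the components that contain such a point. For $K_i$, denote that point by $a_i$, put $z_i=z(a_i)$, and let $c_i$ be the cost of $\phi$ on $K_i$. We have $\sum_iz_i=\ell$ and $\sum_ic_i\le2\Lambda$. The following lemma separates the part of $K_i$ that is far from the anchors.

**Lemma 9** *For each $i$ and each $A\supseteq A_0$, there are a set $K_i'\subseteq K_i\cap F$, an integer vector $b_i$ supported on $A$ with $\|b_i\|_1\le H$, a point $a$, and a number $c_i'\ge0$ such that:*

*(i) all points of $K_i'$ are more than $4\rho$ from $A$, and $m_{K_i'}=y_{K_i'}$;*

*(ii) the patch $(K_i',C^*\cap K_i',b_i,z_i,a)$ costs at most $c_i'$;*

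*(iii) $\mathrm{tr}\big((m-y^*)_{K_i\setminus K_i'}-b_i\big)\le(1+2\delta)c_i+z_i\delta\Lambda/\ell-c_i'$.*

**Proof** Suppose first that some $a\in A$ is within $\delta\Lambda/\ell$ of $a_i$. Take $K_i'=\emptyset$, $b_i=z_i1_a$ and $c_i'=0$. For (iii), take $\phi$ on $K_i$ and send $z_i$ further units from $a_i$ to $a$.

Otherwise, let $a=a_i$. Choose $R\in[4\rho,4\rho e^{1/\delta}]$ with density $\delta/R$, and put $K_i'=\{x\in K_i:d(x,A)>R\}$. Since $R\le\delta\Lambda/\ell$, we have $a_i\in K_i'$. All heavy centers and all clients in $X'$ are within $3\rho$ of $A_0$. This gives $K_i'\subseteq F$ and (i).

Let $\Phi$ be the total flow between $K_i'$ and $K_i\setminus K_i'$, in both directions. An arc $(x,x')$ is cut for an interval of radii of length at most $d(x,x')$. Hence $\mathbb E[R\Phi]\le\delta c_i$. Fix $R$ with $R\Phi\le\delta c_i$. In particular, $\Phi\le H$.

Reroute each cut unit through the anchor nearest to its endpoint in $K_i\setminus K_i'$. This adds at most $2R\Phi\le2\delta c_i$ to the cost. Let $\phi'$ be the part of the rerouted flow on arcs incident to $K_i'$. Let $c_i'$ be its cost and $b_i$ its divergence on $A$, so $\|b_i\|_1\le\Phi$.

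The divergence of $\phi'$ is $(y-y^*)_{K_i'}-z_i1_a+b_i$. Since $y^*\le u_{C^*}$, this proves (ii). The rest of the rerouted flow on $K_i$ has divergence $(m-y^*)_{K_i\setminus K_i'}-b_i$, which proves (iii). □

By (iii), $c_i'\le5\Lambda$. Let $\beta_i\le6\Lambda$ be $c_i'$ rounded up to a multiple of $\delta\Lambda/\ell$, and let $g_i=|C^0\cap K_i'|-|C^*\cap K_i'|$.

**Lemma 10** *For each $i$, there is $A\in\mathcal A_0\cup\dots\cup\mathcal A_t$ such that, for the objects given by Lemma 9, Search$(b_i,z_i,\beta_i)$ outputs $Q$ patches, each of gain at least $g_i$.*

**Proof** Start with $A=A_0$. Suppose an iteration of the search begins with $K_i'\subseteq W$. The set

$$C'=(C^*\cap K_i')\cup\big((C^0\cap W)\setminus K_i'\big)$$

has size $|C^0\cap W|-g_i\le2k+\ell$. By Lemma 9(ii), it satisfies $\mathrm{tr}(y_W+b_i-z_i1_a-u_{C'})\le\beta_i$. Step 2 therefore selects a set of size at most $|C'|$. By Lemma 8, the output patch has gain at least $g_i$.

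So $A$ has the required property unless some iteration removes a point $x\in K_i'$ from $W$. In that case $d(x,s)\le3\rho$ for a point $s$ of an output net. Record $x$, replace $A$ by $A\cup\{s\}$, and apply Lemma 9 again.

By Lemma 9(i), every point recorded later is more than $4\rho$ from $s$, and hence more than $\rho$ from $x$. The recorded points lie in $Y$, so (3) allows at most $t$ replacements. □

**Proof (of Theorem 2)** Fix the objects given by Lemma 10. For $i=1,\dots,r$, we select one of the $Q$ patches, written $(V_i,D_i,b_i,z_i,a_i')$, with three properties:

- $V_i$ avoids $Y$;
- $V_i$ avoids $V_1,\dots,V_{i-1}$;
- the quiet components that meet $V_i$ have total baseline cost at most $\delta\Lambda/\ell$.

Each of $Y,V_1,\dots,V_{i-1}$ is covered by $t$ balls of radius $\rho$. By Lemma 8, each ball meets at most one of the $Q$ supports. The first two properties thus exclude at most $\ell t$ patches. A quiet component has diameter at most $\rho$, so it also meets at most one support. The third property therefore excludes at most $\alpha\ell/\delta\le t$ patches. Since $Q>(\ell+1)t$, a choice remains.

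Let $V=\bigcup_iV_i$, $D=\bigcup_iD_i$, $b=\sum_ib_i$ and $K'=\bigcup_iK_i'$. Let $Z$ be the union of the quiet components that meet $V$. Then $V\cup P_V\subseteq Z$ and $\omega(Z)\le\delta\Lambda$. Define

$$C'=\big(C^0\cap((Z\setminus V)\cup K')\big)\cup\big(C^*\setminus(Z\cup K')\big)\subseteq F\setminus V.$$

We have

$$|C'|\le k-|C^0\cap V|+\sum_ig_i\le k-|D|,$$

where the first step uses $|C^0\cap Z|\le|C^*\cap Z|$ and the second uses the gains of the selected patches.

To bound $\mathrm{tr}(1_{P\setminus P_V}-b-u_{C'})$, we route the clients in three groups.

- The clients in $Z\setminus P_V$ follow the baseline, at cost at most $\delta\Lambda$.
- The clients outside $Y\cup Z$ follow the optimal solution, at cost at most $\mathrm{opt}-\mathrm{opt}_Y$.
- The clients in $Y$ first move to $m$, at cost at most $\delta\Lambda$ by (4). The mass $m_{K'}=y_{K'}$ stays at the centers of $C^0\cap K'$. On each $K_i\setminus K_i'$ we use Lemma 9(iii), which also accounts for $-b_i$. On the other components of $\phi$ we use $\phi$. These flows cost at most $\mathrm{cost}(\phi)+5\delta\Lambda-\sum_ic_i'$.

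Since $\mathrm{cost}(\phi)\le\mathrm{opt}_Y+\delta\Lambda$, we obtain

$$\mathrm{tr}(1_{P\setminus P_V}-b-u_{C'})\le\mathrm{opt}+8\delta\Lambda-\sum_ic_i'.\tag{5}$$

Let $C$ be the answer of Solve for this sequence of patches in step 3 of Algorithm 2. Then

$$\begin{aligned}
&\mathrm{tr}\Big(1_P-u_{C\cup D}-\sum_iz_i1_{a_i'}\Big)\\
&\le\mathrm{tr}(1_{P_V}-y_V)+\sum_i\mathrm{tr}(y_{V_i}+b_i-z_i1_{a_i'}-u_{D_i})+\mathrm{tr}(1_{P\setminus P_V}-b-u_C)\\
&\le\delta\Lambda+\alpha\sum_i\beta_i+\alpha\Big(\mathrm{opt}+8\delta\Lambda-\sum_ic_i'\Big)\\
&\le\alpha\cdot\mathrm{opt}+10\alpha\delta\Lambda.
\end{aligned}$$

The first step is subadditivity, the second uses Lemmas 3 and 8 together with (5), and the third uses $\beta_i\le c_i'+\delta\Lambda/\ell$. For $\Lambda\le2\,\mathrm{opt}$, the bound is at most $\alpha(1+\varepsilon)\mathrm{opt}$.

It remains to count the calls. Every anchor set has size $O(t^2)$. It gives rise to $t^{O(t)}$ searches and, by step 4 of Algorithm 1, to $t^{O(t)}$ new anchor sets. Hence there are $t^{O(t^2)}$ searches and patches, and $t^{O(\ell t^2)}$ sequences in step 3. A search makes $O(Qn^2)$ calls, and we try $O(n^2\log n)$ values of $\Lambda$. The sizes of the calls follow from the construction in Lemma 3. □

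## Extensions Under Two-Sided Size Constraints

If the solver enforces exact cluster sizes, the sizes of the open centers must sum to the number of clients. Read modulo a large integer, this one equation counts both the centers and the outliers.

**Proof (of Theorem 3)** Enumerate $\Lambda$ and the numbers $\kappa\le k$ of centers and $o\le\ell$ of outliers in an optimal solution. Set

$$\delta=\frac\varepsilon6,\quad\sigma=\frac{\delta\Lambda}n,\quad\Delta=5\alpha\Lambda,\quad R=n+1,\quad M=\Big\lceil\frac{R^2\Delta}{\delta\Lambda}\Big\rceil,\quad B=\Big\lceil\frac{M\Delta}\sigma\Big\rceil.$$

Give distinct points of $X$ the distance $d'=\min\{d+\sigma,\Delta\}$. We build the following instance, with no limit on the number of open centers.

- At each $p\in P$, place $M$ clients and one center of size $M+R$.
- At each $c\in F$, place $B$ clients and one center of size $B$. Add a center of size $B+jM+1$ for each integer $j\in[\mu_1(c),\min\{\mu_2(c),n\}]$.
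- At one point of $P$, place $\kappa+oR<R^2$ extra clients.

The instance has size $(n/\varepsilon)^{O(1)}$.

The optimal solution gives a solution of this instance. Open the center at each outlier. Open the center of size $B+jM+1$ at each selected $c$ of load $j$, and the center of size $B$ at every other $c$. Copy the assignment $M$ times, serve the clients placed on $F$ locally, and let the extra clients fill the remaining places. The cost is at most $M(\mathrm{opt}+n\sigma)+R^2\Delta\le M(\mathrm{opt}+2\delta\Lambda)$.

The solver's answer therefore costs less than $M\Delta\le B\sigma$. It opens exactly one center at each $c\in F$, since otherwise at least $B$ clients would enter or leave $c$. Let $C$ be the set of points $c$ whose open center has a size $B+j_cM+1$. Let $O$ be the set of points of $P$ whose center is open. Counting clients gives

$$|C|+|O|R\equiv\kappa+oR\pmod M.$$

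Both sides are below $R^2\le M$, and $|C|,\kappa<R$. Hence $|C|=\kappa$ and $|O|=o$.

View the answer as a flow, and add a flow from $1_C+R1_O$ to the location of the extra clients. The added flow costs at most $R^2\Delta\le\delta M\Lambda$. After division by $M$, the sum has divergence $1_{P\setminus O}-\sum_{c\in C}j_c1_c$. By Lemma 1, there is an assignment of $P\setminus O$ with loads exactly $j_c$ and $d'$-cost at most $\alpha\cdot\mathrm{opt}+3\alpha\delta\Lambda<\Delta$. It uses no truncated distance, so its $d$-cost is no larger. For $\Lambda\le2\,\mathrm{opt}$, the cost is at most $\alpha(1+\varepsilon)\mathrm{opt}$. We return the best feasible solution over all choices. □

## Conclusions

Unless Clique has a randomized FPT algorithm, the $O(k^\ell)$ calls of Zhang et al. (2026) have the best possible exponent among deletion reductions running in time $f(\varepsilon)n^{O(1)}$, already for a uniform capacity. Calls that also change the clients, centers and budget bring the exponent down to an absolute constant.

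Several questions remain. The proof of Theorem 1 lets $\varepsilon$ decrease with the clique size, so it does not exclude deletion reductions whose running-time exponent depends on $\varepsilon$. It also does not cover reductions that reweight a coreset. The overhead in Theorem 2 is doubly exponential in $1/\varepsilon$, so it improves on earlier bounds only for large $k$, and its calls use non-uniform capacities. It would be interesting to preserve uniform capacities, or to obtain polynomial overhead from a solver that enforces only upper bounds.
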